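# The List DS Dimension of Homogeneous Multiclass Linear Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The list DS dimension governs how many examples are needed to learn a multiclass hypothesis class when the learner may name $\ell$ labels at each point. We prove that for homogeneous linear predictors with $n\ge2$ features and $k$ classes, this dimension is $(1+o(1))\lfloor n/2\rfloor(k-\ell)$ whenever $\ell$ and $k-\ell$ are large compared with $\log k$. For $\log k\ll\ell\ll k$, we deduce the asymptotically exact optimal leave-one-out error at every sample size. We also show that ordinary single-label prediction has a sharp threshold at $\lfloor n/2\rfloor k$ examples, which is about half the Natarajan dimension. The upper bound rests on the hard Lefschetz theorem for polytopes.

**Keywords:** DS dimension; List learning; Homogeneous linear predictors; Hard Lefschetz theorem

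## 1. Introduction

This paper concerns classification with many classes. The classical measure of capacity in this setting is the dimension of Natarajan (1989). Learnability, however, is characterized by the DS dimension (Daniely and Shalev-Shwartz, 2014; Brukhim et al., 2022). When classes are numerous, a prediction is often judged by whether the true label appears in a list of $\ell$ candidates. Charikar and Pabbaraju (2023) characterized learnability under this criterion by the $\ell$-DS dimension. Building on Hanneke et al. (2026), Pabbaraju (2026) proved that this dimension bounds the optimal number of leave-one-out mistakes with no loss of a constant factor.

A homogeneous linear predictor has one weight vector in $\mathbb R^n$ for each of its $k$ classes. Bounds on the Natarajan dimension of these predictors were given by Daniely et al. (2012), Shalev-Shwartz and Ben-David (2014), and Pan and Li (2026). Liu and Li (2026) determined the exact value $n(k-1)-1$ for pairwise distinct weights and $n,k\ge3$. Compression arguments such as that of Daniely and Shalev-Shwartz (2014) bound every $\ell$-DS dimension by the number of parameters, and we know of no earlier bound with a smaller leading term.

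These results identify capacity with the parameter count. For general linear scores on a parameter space $\mathbb R^D$, lists do not change this. The scores $2cW_i-c^2W_D$, for labels $c$ at points $i=1,\ldots,D-1$, realize any labeling $y$ at $W=(y,1)$; compare Fukuda and Weibel (2007). We ask whether the parameter count still governs learning when each class has its own weight vector.

We show that it does not. For $\log k\ll\ell\ll k$, the $\ell$-DS dimension is $(1+o(1))\lfloor n/2\rfloor k$. The same number marks the onset of generalization for ordinary prediction. With slightly fewer examples, every learner has worst-case leave-one-out accuracy $O(1/k)$. With slightly more, accuracy $\Omega(1/\log k)$ is always attainable.

For the lower bound, we place the feature vectors on the moment curve. For the upper bound, counting all realizable labelings is not enough, since a cube of dimension $nk$ with short sides is much smaller than the family used in the lower bound. We prove instead that *every* family of realizable labelings is controlled by its own projections to at most $nk/2$ coordinates. A few reference classes turn labelings into subsets of shallow cells of a hyperplane arrangement. Random sampling, in the manner of Clarkson and Shor (1989) and Gärtner and Welzl (2001), reduces these subsets to faces of a polytope. The hard Lefschetz theorem then compares large faces with small ones. The idea of applying that theorem to subcomplexes comes from Kalai (1991); see also Adiprasito (2018).

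The definitions, tools and main theorems are in Section 2. Sections 3 and 4 bound the dimension from below and from above. Section 5 derives the prediction errors, and Section 6 concludes.

## 2. Preliminaries

We define the quantities under study, record two tools from geometry, and then state our results. Logarithms are natural, and $[k]=\{1,\ldots,k\}$.

### 2.1. List DS dimension

For $\mathcal F\subseteq[k]^m$ and $I\subseteq[m]$, let $\mathcal F_I$ be the projection of $\mathcal F$ to the coordinates in $I$. For a class $\mathcal H$ and a sequence $X=(x_1,\ldots,x_m)$, let $\mathcal H|_X\subseteq[k]^m$ be the set of labelings of $X$ realized by $\mathcal H$.

**Definition 1 (List DS dimension).** A nonempty set $\mathcal F\subseteq[k]^m$ is a *pseudo-cube of degree $\ell$* if, for every $y\in\mathcal F$ and $i\in[m]$, at least $\ell$ members of $\mathcal F$ differ from $y$ exactly in coordinate $i$. The dimension $\mathrm{DS}_\ell(\mathcal H)$ is the largest $m$ for which some $\mathcal H|_X$ contains such a set.

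Projections of a pseudo-cube of degree $\ell$ are again pseudo-cubes of degree $\ell$. Deleting one coordinate divides the cardinality by at least $\ell+1$. Hence
$$|\mathcal F|\ge \ell^{\,m-|I|}\,|\mathcal F_I|\qquad\text{for every }I\subseteq[m].\tag{1}$$

**Definition 2 (Leave-one-out error).** A learner receives $X$, an index $i\in[m]$, and the labels $y_j$ for $j\ne i$. It returns a possibly random list $\Lambda_i$ of at most $\ell$ labels. Define
$$\mathcal E_\ell(m)=\inf_{\text{learners}}\ \sup_{X,\ y\in\mathcal H|_X}\ \frac1m\sum_{i=1}^m\Pr(y_i\notin\Lambda_i).$$

The one-inclusion list learner fails on at most $\mathrm{DS}_\ell(\mathcal H)$ indices for every $X$ and every $y\in\mathcal H|_X$ (Pabbaraju, 2026, Theorem 1 and Section 2.2). Thus
$$\mathcal E_\ell(m)\le \mathrm{DS}_\ell(\mathcal H)/m.\tag{2}$$

### 2.2. Homogeneous multiclass linear predictors

**Definition 3.** For $W=(w_1,\ldots,w_k)\in\mathbb R^{nk}$ and $x\in\mathbb R^n$, let $h_W(x)$ be the smallest label $c$ maximizing $w_c\cdot x$. From now on, $\mathcal H$ is the class of all $h_W$.

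Our lower bounds use only pairwise distinct weights. Every result therefore also holds for the subclass studied by Liu and Li (2026). Throughout,
$$n\ge2,\qquad k\ge3,\qquad s=\lfloor n/2\rfloor.$$

We will use the standard count of faces in a hyperplane arrangement. If $M\ge d$, the number of sign vectors, with entries in $\{-,0,+\}$, taken by at most $M$ affine functions on $\mathbb R^d$ is at most
$$\sum_{j\le d}2^j\binom Mj\le(2eM/d)^d.\tag{3}$$

### 2.3. Simplicial polytopes and the hard Lefschetz theorem

For background on polytopes, see Ziegler (1995). A *complex* $\Gamma$ is a family of subsets of a finite set that is closed under taking subsets. Its members are its *faces*. We write $|\Gamma|$ for the number of faces, and $\Gamma_{\le\kappa}$ for the set of faces with at most $\kappa$ elements.

The *face ring* $\mathbb R[\Gamma]$ is the polynomial ring with one variable for each element of the ground set, modulo the monomials whose support is not a face. The monomials supported on faces form a basis. The face ring of a subcomplex is a quotient of $\mathbb R[\Gamma]$. The face ring of a join of complexes is the tensor product of their face rings.

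**Hard Lefschetz theorem** (Stanley, 1980; McMullen, 1993). *Let $\Sigma$ be the boundary complex of a simplicial $d$-polytope. There are linear forms $\xi_1,\ldots,\xi_d,\omega$ such that $\mathcal A=\mathbb R[\Sigma]/(\xi_1,\ldots,\xi_d)$ vanishes in degrees above $d$, and multiplication by $\omega^{d-2j}$ maps $\mathcal A_j$ isomorphically onto $\mathcal A_{d-j}$ for $0\le j\le d/2$.*

We need only the following consequence:
$$\mathbb R[\Sigma]/(\xi_1,\ldots,\xi_d,\omega)\ \text{ vanishes in degrees above }\lfloor d/2\rfloor.\tag{4}$$

### 2.4. Main results

**Theorem 1 (List dimension).** *Let $0<\varepsilon<1/2$ and $\lambda=\lceil e^{70/\varepsilon}\log k\rceil$. If $\lambda\le\ell<k$, then*
$$s(k-\ell)\ \le\ \mathrm{DS}_\ell(\mathcal H)\ \le\ (s+\varepsilon n)(k-\ell+\lambda).$$
*In particular, if $\min\{\ell,k-\ell\}/\log k\to\infty$, then, uniformly in $n\ge2$,*
$$\mathrm{DS}_\ell(\mathcal H)=(1+o(1))\,\lfloor n/2\rfloor\,(k-\ell).$$

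**Theorem 2 (Optimal prediction error).**

(a) *If $\ell/\log k\to\infty$ and $\ell/k\to0$, then, uniformly in $n\ge2$ and $m\ge1$,*
$$\mathcal E_\ell(m)=(1+o(1))\min\Big\{1,\ \frac{\lfloor n/2\rfloor k}{m}\Big\}.$$

(b) *For each $0<\varepsilon<1$ there is $c_\varepsilon>0$, depending only on $\varepsilon$, such that*
$$1-\mathcal E_1(m)\le\frac1{\varepsilon k}\quad\text{if }m\le(1-\varepsilon)sk,\qquad\quad 1-\mathcal E_1(m)\ge\frac{c_\varepsilon}{\log k}\quad\text{if }m\ge(1+\varepsilon)sk.$$

(c) *For fixed $n,k\ge3$, we have $\liminf_{m\to\infty}m\,\mathcal E_1(m)\ge n(k-1)-1$.*

By (a) and (c), a list slightly longer than $\log k$ reduces the optimal large-sample error by a factor of at least $2-o(1)$. Lengthening it to any size $o(k)$ gives no further gain to first order.

The inequalities in Theorem 1 are Propositions 1 and 3 below. The asymptotic formula follows because $n\le3s$. Theorem 2 is proved in Section 5.

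## 3. A lower bound

**Proposition 1 (Lower bound).** *For $1\le\ell<k$, we have $\mathrm{DS}_\ell(\mathcal H)\ge s(k-\ell)$.*

In Step 1, we realize every labeling whose classes have at most $s$ points, using the classical argument for the neighborliness of cyclic polytopes. In Step 2, we check that these labelings form a pseudo-cube.

*Proof.* Put $m=s(k-\ell)$ and $x_i=(1,i,\ldots,i^{n-1})$ for $i\in[m]$. Let $\mathcal F$ be the nonempty set of labelings that use each label at most $s$ times.

*Step 1: realizing the labelings.* Given $y\in\mathcal F$, choose pairwise disjoint sets $S_1,\ldots,S_k\subseteq\mathbb R$ of size $s$ with $S_c\cap[m]=\{i:y_i=c\}$. The polynomial
$$t^{2s}-\prod_{a\in S_c}(t-a)^2$$
has degree at most $2s-1\le n-1$. Let $w_c$ be its coefficient vector. These weights are pairwise distinct. Moreover, $w_c\cdot x_i\le i^{2s}$, with equality exactly when $c=y_i$. Hence $h_W$ realizes $y$.

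*Step 2: the pseudo-cube property.* Fix $y\in\mathcal F$ and $i\in[m]$. There are fewer than $s(k-\ell)$ other coordinates, so at most $k-\ell-1$ labels occur $s$ times among them. Each of the remaining labels, at least $\ell+1$ in number, may be placed at $i$ without leaving $\mathcal F$. ∎

**Example 1.** For $n=4$, the class with $S_c=\{a,b\}$ receives the weight
$$w_c=\big(-a^2b^2,\ \ 2ab(a+b),\ \ -(a^2+4ab+b^2),\ \ 2(a+b)\big).$$
Thus the points $(1,i,i^2,i^3)$ can be divided into pairs in any way, with one class for each pair. This gives $\mathrm{DS}_\ell(\mathcal H)\ge2(k-\ell)$. Proposition 1 gives the same bound for $n=5$.

## 4. An upper bound

We first prove two counting lemmas for systems of affine functions. We then apply them to families of labelings and derive the upper bound in Theorem 1.

### 4.1. Polytope faces and shallow sets

Fix a decomposition $\mathbb R^D=\mathbb R^{d_1}\times\cdots\times\mathbb R^{d_q}$ with all $d_a\ge1$, and put
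$$\kappa=\sum_{a=1}^q\lfloor d_a/2\rfloor.$$
A *block system* is a finite family $(g_v)_{v\in V}$ of affine functions on $\mathbb R^D$, each depending on only one factor. It is *generic* if, at every point, the functions vanishing there have linearly independent gradients. In that case, at most $D$ functions vanish at any point.

An arbitrarily small change of the constant terms makes a block system generic. Indeed, functions with dependent gradients can have a common zero only if their constant terms satisfy a nontrivial linear equation.

For $Q\subseteq V$, define the complex
$$\Sigma(Q)=\{B\subseteq Q:\text{ some }W\text{ has }g_v(W)=0\text{ for all }v\in B\text{ and }g_v(W)\le0\text{ for all }v\in Q\}.$$

**Lemma 1.** *For a generic block system, every subcomplex $\Gamma$ of $\Sigma(Q)$ satisfies $|\Gamma|\le16^D\,|\Gamma_{\le\kappa}|$.*

*Proof.* We may assume that $\Gamma$ is nonempty. Fix a witnessing point for each face of $\Sigma(Q)$. To the functions indexed by $Q$, add the $2D$ functions $\pm W_j-M_j^{\pm}$. Choose the constants $M_j^\pm$ so that the enlarged system is generic and the new functions are negative at all the witnessing points. The complex $\Sigma$ of the enlarged system then contains $\Gamma$.

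The set where all these functions are nonpositive is a product of nonempty polytopes $P_a\subseteq\mathbb R^{d_a}$. By genericity, each $P_a$ is full-dimensional and simple, and its facets correspond bijectively to the functions of that factor which vanish somewhere on it. Therefore $\Sigma$ is the join of the boundary complexes of the simplicial polytopes polar to the $P_a$.

Apply (4) to each factor and take the tensor product. We obtain $D+q\le2D$ linear forms modulo which $\mathbb R[\Sigma]$ vanishes in degrees above $\kappa$. The same holds for its quotient $\mathbb R[\Gamma]$. By induction on the degree, $\mathbb R[\Gamma]$ is spanned by products $uz$, where $u$ is a monomial in these linear forms and $z$ is a basis monomial of degree at most $\kappa$.

The faces of $\Gamma$ give linearly independent squarefree monomials of degree at most $D$. In those degrees there are at most $\binom{3D}{D}\le8^D$ choices of $u$. For each $T\in\Gamma_{\le\kappa}$, there are $\binom{\kappa}{|T|}\le2^D$ choices of $z$ with support $T$. Comparing the independent set with the spanning set proves the lemma. ∎

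Write $A(W)=\{v\in V:g_v(W)>0\}$. For $L\ge1$, call a set $S\subseteq V$ *$L$-shallow* if there is a point $W_S$, at which no $g_v$ vanishes, such that
$$S\subseteq A(W_S)\qquad\text{and}\qquad|A(W_S)|\le LD.$$

**Lemma 2 (Shallow complexes).** *Let $\Delta$ be a complex whose faces are all $L$-shallow for one block system, and let $p=1/(2L)$. Then*
$$\sum_{S\in\Delta}p^{|S|}\le e^{12D}\sum_{T\in\Delta_{\le\kappa}}p^{|T|}.$$

*Proof.* Fix the points $W_S$, and perturb the system to a generic one without changing any sign at these points. For $S,Q\subseteq V$, let $W(S,Q)$ be the point of least norm in
$$\{W:\ g_v(W)\ge0\ (v\in S),\quad g_v(W)\le0\ (v\in Q)\},$$
whenever this set is nonempty. By convexity, deleting constraints that hold strictly at $W(S,Q)$ does not change this point. We will also use the inequality $1-p\ge e^{-2p}$, valid because $p\le1/2$.

*Step 1: a sample that keeps the minimizers shallow.* Call $Q$ *good* for $S\in\Delta$ if
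$$Q\cap A(W_S)=\varnothing\qquad\text{and}\qquad|A(W(S,Q))|\le5LD.$$
The first condition ensures that $W(S,Q)$ exists. Let $Q$ contain each element of $V$ independently with probability $p$. The first condition then holds with probability at least $(1-p)^{LD}\ge e^{-D}$.

Condition on this event. For $v\notin A(W_S)$, let $E_v$ be the event that $g_v(W(S,Q\setminus\{v\}))>0$. It is independent of the event $v\in Q$. If both occur, deleting $v$ changes the minimizer, so $g_v(W(S,Q))=0$. At most $D$ functions vanish at that point. Hence
$$p\sum_{v\notin A(W_S)}\Pr(E_v)\le D.$$
The event $E_v$ occurs for every $v\in A(W(S,Q))\setminus A(W_S)$, so this set has expected size at most $D/p=2LD$. By Markov's inequality, its size is at most $4LD$ with probability at least $1/2$.

Thus $Q$ is good for each given $S$ with probability at least $e^{-D}/2$. By averaging, we can fix one $Q$ such that
$$\sum_{S\in\Delta}p^{|S|}\le2e^{D}\sum_{S\in\Delta:\ Q\text{ good for }S}p^{|S|}.\tag{5}$$

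*Step 2: passing to the tight constraints.* If $Q$ is good for $S$, put
$$B=\{v\in S:g_v(W(S,Q))=0\}.$$
Then $W(S,Q)=W(B,Q)$. The set $S\setminus B$ lies in $A(W(B,Q))$, which depends only on $B$ and has at most $5LD$ elements. Let $\mathcal B\subseteq\Delta$ be the family of sets $B$ obtained in this way. Summing over the possibilities for $S\setminus B$ gives
$$\sum_{S\in\Delta:\ Q\text{ good for }S}p^{|S|}\le(1+p)^{5LD}\sum_{B\in\mathcal B}p^{|B|}\le e^{5D/2}\sum_{B\in\mathcal B}p^{|B|}.\tag{6}$$

*Step 3: a sample that turns tight sets into faces.* Let $Q'$ contain each element of $V$ independently with probability $p$. For $B\in\mathcal B$, the sets $B$ and $A(W(B,Q))$ are disjoint. With probability at least $p^{|B|}e^{-5D}$, the sample $Q'$ contains the first and avoids the second. In that case, the point $W(B,Q)$ shows that $B\in\Sigma(Q')$.

Apply Lemma 1 to $\Delta\cap\Sigma(Q')$, all of whose faces are subsets of $Q'$. Taking expectations,
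$$e^{-5D}\sum_{B\in\mathcal B}p^{|B|}\le\mathbb E\,|\Delta\cap\Sigma(Q')|\le16^D\sum_{T\in\Delta_{\le\kappa}}p^{|T|}.\tag{7}$$
The lemma follows from (5)–(7), since $2e^{17D/2}16^D\le e^{12D}$. ∎

### 4.2. Reference classes and projections

We return to linear predictors and put $D=nk$.

**Proposition 2 (Projection inequality).** *Let $X$ consist of $m\le D$ feature vectors. Let $(\kappa,L)$ be either of the pairs*
$$\big(\lfloor D/2\rfloor,\ \log k\big),\qquad\big(sk,\ n\log k\big).$$
*Then every nonempty family $\mathcal F\subseteq\mathcal H|_X$ satisfies*
$$|\mathcal F|\le e^{32D}\sum_{I\subseteq[m],\ |I|\le\kappa}L^{\,m-|I|}\,|\mathcal F_I|.\tag{8}$$

In Step 1, we compare each score with the best score of a few reference classes. There are few possible outcomes for the reference classes, and few labels beat them. Step 2 is needed only for the second pair. It replaces the reference scores by constants, so that the classes decouple. In Step 3, we apply Lemma 2.

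*Proof.* If $L\ge k$, the term $I=\varnothing$ already gives (8). Assume $L<k$ and put $r=\lceil k/L\rceil$. Since $L>1$, we have $r\le k$ and $r\le2k/L$.

*Step 1: reference classes.* Define the modified scores
$$f_{ic}(W)=w_c\cdot x_i-c.$$
For each $y\in\mathcal F$, take a realizing parameter and multiply it by a large positive number. We obtain $W^y$ such that, at each $x_i$, any two modified scores differ by at least $1$, and $y_i$ has the largest. The term $-c$ reproduces the tie rule.

For an $r$-element set $R\subseteq[k]$, let $\rho(i)$ be the label in $R$ with the largest score $f_{ic}(W^y)$. If $R$ is uniformly random, the rank of $\rho(i)$ among all $k$ labels, counted from the top, has mean
$$\frac{k+1}{r+1}\le\frac kr\le L.$$
For each $y$, we may therefore fix $R$ so that these $m$ ranks sum to at most $Lm\le LD$.

On $V=[m]\times[k]$, define
$$g_{ic}(W)=f_{ic}(W)-f_{i,\rho(i)}(W)+\tfrac12.\tag{9}$$
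These affine functions depend on $y$ only through $\rho$. None vanishes at $W^y$. Moreover, $g_{ic}(W^y)>0$ exactly when $c$ ranks at least as high as $\rho(i)$ at $x_i$. Hence the graph $\{(i,y_i):i\in[m]\}$ of $y$ is $L$-shallow for the system (9).

Group the members of $\mathcal F$ by the pair $(R,\rho)$. For fixed $R$, the map $\rho$ is determined by the signs of $m\binom r2\le nk^2r$ affine functions of $W_R=(w_c)_{c\in R}\in\mathbb R^{nr}$. By (3), the number of groups is at most
$$2^k(2ek^2)^{nr}\le2^kk^{4nr}\le e^{9D},$$
where we used $r\le2k/\log k$. For the first pair $(\kappa,L)$, we regard (9) as a block system with the single factor $\mathbb R^D$ and go to Step 3.

*Step 2: decoupling the classes.* Now let $L=n\log k$, and fix a group. Write
$$g_{ic}(W)=w_c\cdot x_i-\theta_{ic}(W_R),\qquad\theta_{ic}(W_R)=f_{i,\rho(i)}(W)+c-\tfrac12.$$
A *circuit* is a nonzero vector $\mu\in\mathbb R^m$ with $\sum_i\mu_ix_i=0$ and inclusion-minimal support. Its support has at most $n+1$ elements and determines it up to scaling. Since $m\le nk$, there are at most $(ek)^{n+1}$ circuits up to scaling.

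Given signs $\sigma_i\in\{-1,+1\}$ and real numbers $\theta_i$, consider the system
$$\sigma_i(w\cdot x_i-\theta_i)>0,\qquad i\in[m].$$
By the theorem of the alternative for strict inequalities (Schrijver, 1986, Section 7.8), it has no solution exactly when some nonzero $\mu$ satisfies
$$\sigma_i\mu_i\ge0\ \ (i\in[m]),\qquad\sum_i\mu_ix_i=0,\qquad\sum_i\mu_i\theta_i\ge0.$$
The first two conditions define a pointed cone whose extreme rays are spanned by circuits, so $\mu$ may be taken to be a circuit. Solvability therefore depends on $(\theta_i)$ only through the signs of $\sum_i\mu_i\theta_i$ over circuits $\mu$.

Subdivide the group according to the signs of $\sum_i\mu_i\theta_{ic}(W^y_R)$, over all circuits $\mu$ and labels $c$. Up to scaling, these are at most $k(ek)^{n+1}$ affine functions of $W_R$. By (3), the number of parts is at most
$$\big(2ek(ek)^{n+1}\big)^{nr}\le k^{(2n+5)nr}\le k^{5n^2r}\le e^{10D},$$
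where we used $r\le2k/(n\log k)$.

In each part, choose one member $y^0$ and set
$$\widetilde g_{ic}(W)=w_c\cdot x_i-\theta_{ic}(W^{y^0}_R).$$
Let $y$ be any member of this part. Applying the solvability criterion to each $c$ gives a parameter at which every $\widetilde g_{ic}$ has the sign of $g_{ic}(W^y)$. The graph of $y$ is thus $L$-shallow for $(\widetilde g_{ic})$. This is a block system with $k$ factors of dimension $n$, so its value of $\kappa$ is $sk$.

*Step 3: counting within each part.* For either pair $(\kappa,L)$, we have divided $\mathcal F$ into at most $e^{19D}$ parts. The graphs of the labelings in one part $\mathcal G$ are $L$-shallow for a common block system with the required value of $\kappa$.

Let $\Delta$ consist of all subsets of these graphs. Each face of $\Delta_{\le\kappa}$ is the graph of a member of some $\mathcal F_I$ with $|I|\le\kappa$. Lemma 2 gives
$$|\mathcal G|\,(2L)^{-m}\le e^{12D}\sum_{|I|\le\kappa}(2L)^{-|I|}\,|\mathcal F_I|.$$
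Multiply by $(2L)^m$, use $2^m\le e^D$, and sum over the parts. This proves (8). ∎

### 4.3. Excluding large pseudo-cubes

**Proposition 3 (Upper bound).** *Let $0<\varepsilon<1/2$ and $\lambda=\lceil e^{70/\varepsilon}\log k\rceil\le\ell<k$. Then*
$$\mathrm{DS}_\ell(\mathcal H)\le(s+\varepsilon n)(k-\ell+\lambda).$$

*Proof.* *Step 1: comparing (1) and (8).* We first show that every integer $\ell\ge e^{70/\varepsilon}\log k$ satisfies
$$\mathrm{DS}_\ell(\mathcal H)\le(s+\varepsilon n)k.\tag{10}$$
Suppose that $\mathcal F\subseteq\mathcal H|_X$ is a pseudo-cube of degree $\ell$ with $m>sk+\varepsilon D$ coordinates. Since $sk+\varepsilon D<D$, we may project and assume also that $m\le D$.

Use the first pair in Proposition 2 if $n\ge1/\varepsilon$, and the second otherwise. In both cases,
$$\kappa\le sk+\varepsilon D/2,\qquad L\le\varepsilon^{-1}\log k.$$
It follows that $m-\kappa>\varepsilon D/2$ and $\ell/L\ge e^{69/\varepsilon}$. Substitute (1) into (8) and divide by $|\mathcal F|$. We obtain
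$$1\le e^{32D}\sum_{|I|\le\kappa}(L/\ell)^{m-|I|}\le e^{33D}(L/\ell)^{m-\kappa}\le e^{33D-69D/2}<1.$$
This contradiction proves (10).

*Step 2: discarding labels.* Let $\mathcal F$ be a realizable pseudo-cube of degree $\ell\ge\lambda$, and put $k'=k-\ell+\lambda$. Fix $y\in\mathcal F$ and a coordinate $i$. At least $\ell+1$ labels can be placed at $i$ without leaving $\mathcal F$, and at least $\lambda+1$ of them lie in $[k']$.

Changing the coordinates one at a time shows that $\mathcal F\cap[k']^m$ is nonempty. It is therefore a pseudo-cube of degree $\lambda$. Its members are still realized after the weights $w_c$ with $c>k'$ are deleted. Since $3\le k'\le k$, we may apply (10) with $k'$ classes and list size $\lambda$. This gives $m\le(s+\varepsilon n)k'$. ∎

**Example 1 (continued).** For $n=4$ and $n=5$, the Natarajan dimensions found by Liu and Li (2026) are $4k-5$ and $5k-6$. For $\log k\ll\ell\ll k$, both list dimensions are $(2+o(1))k$. The pairings in Example 1 are thus asymptotically optimal, and a fifth feature adds nothing to first order.

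## 5. Prediction error

*Proof of Theorem 2.* We begin with a lower bound on the error. Let $\ell\le\ell'<k$ and $m_0=\min\{m,s(k-\ell')\}$. Proposition 1 supplies a pseudo-cube of degree $\ell'$ on $m_0$ feature vectors. Append $m-m_0$ zero vectors, which always have label $1$.

Draw the labeling uniformly from this pseudo-cube. For $i\le m_0$, conditionally on the other labels, $y_i$ is uniform on at least $\ell'+1$ values. Consequently
$$\mathcal E_\ell(m)\ge\Big(1-\frac{\ell}{\ell'+1}\Big)\min\Big\{1,\frac{s(k-\ell')}m\Big\}.\tag{11}$$

*Part (a).* For the lower bound, take $\ell'=\lfloor\sqrt{k\ell}\rfloor$ in (11). The upper bound follows from (2) and Theorem 1.

*Part (b).* The first assertion is trivial if $\varepsilon k<1$. Otherwise, take $\ell=1$ and $\ell'=\lfloor\varepsilon k\rfloor$ in (11).

For the second assertion, put $\ell=\lceil e^{420/\varepsilon}\log k\rceil$. Since $n\le3s$, applying (10) with $\varepsilon/6$ in place of $\varepsilon$ gives $\mathrm{DS}_\ell(\mathcal H)\le(1+\varepsilon/2)sk$. By (2), when $m\ge(1+\varepsilon)sk$,
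$$1-\mathcal E_\ell(m)\ge1-\frac{1+\varepsilon/2}{1+\varepsilon}\ge\frac\varepsilon4.$$
Predicting a uniformly random member of the list has accuracy at least $\varepsilon/(4\ell)\ge c_\varepsilon/\log k$.

*Part (c).* Put $N=n(k-1)-1$. Liu and Li (2026, proof of Proposition 1) construct pairwise distinct weights $U=(u_c)$, vectors $x_1,\ldots,x_N$, and labels $a_i\ne b_i$ with two properties. The score $u_c\cdot x_i$ is maximal exactly for $c\in\{a_i,b_i\}$, and the linear map
$$Z=(z_c)\longmapsto\big((z_{b_i}-z_{a_i})\cdot x_i\big)_{i\in[N]}$$
is onto $\mathbb R^N$.

Choose $v_i$ with $(u_{b_i}-u_{a_i})\cdot v_i=1$, and let $q=\lfloor m/N\rfloor$. Use the feature vectors $x_i+\eta jv_i$ for $i\in[N]$ and $j\in[q]$, padded with zero vectors. For each $\tau\in\{\frac12,\frac32,\ldots,q+\frac12\}^N$, choose a preimage $Z$ of $\tau$ and put $W=U-\eta Z$. Then
$$(w_{b_i}-w_{a_i})\cdot(x_i+\eta jv_i)=\eta(j-\tau_i)+O(\eta^2).$$
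Choose one sufficiently small $\eta>0$ for all $\tau$. The weights remain distinct, and the point indexed by $(i,j)$ has label $b_i$ if $j>\tau_i$ and label $a_i$ otherwise.

Draw $\tau$ uniformly. The two values $\tau_i=j\pm\frac12$ give different labels at $(i,j)$ and the same labels elsewhere. Every learner therefore errs at $(i,j)$ with probability at least $1/(q+1)$. Hence $m\,\mathcal E_1(m)\ge Nq/(q+1)$, which tends to $N$. ∎

By the usual exchangeability argument, the upper bounds on error in Theorem 2 also bound the expected error after $m-1$ independent examples from any realizable distribution. The matching lower bounds are proved here for the leave-one-out model.

## 6. Conclusion

When $\ell$ and $k-\ell$ are large compared with $\log k$, the $\ell$-DS dimension of homogeneous multiclass linear predictors is $(1+o(1))\lfloor n/2\rfloor(k-\ell)$. The onset of generalization and the optimal error of short lists are therefore governed by $\lfloor n/2\rfloor k$, at most half the number of parameters.

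Some condition on $\ell$ is necessary, since $\mathrm{DS}_1(\mathcal H)\ge n(k-1)-1$ for $n,k\ge3$. In our proof, the factor $\log k$ comes from counting the outcomes for the reference classes. We have not determined the leading term for $2\le\ell=O(\log k)$, and we have not optimized the constant $e^{70/\varepsilon}$.
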